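\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Wc}{\mathcal{W}}

\title{\LARGE \bf Exact Prescribed-Time Extremum Seeking for Euler-Bernoulli Beam PDEs, and the Sharp Time Threshold for Maps with Plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much time exact extremum seeking (ES) needs when the actuator is an undamped unit Euler-Bernoulli (EB) beam with a sliding end. The beam model is known, its initial vibration in $H^4\times H^2$ is unknown, and the only measurement is the noise-free output of an unknown continuous scalar map. Suppose first that the map has no plateau, that is, it is constant on no interval. For every $T>0$, a switching controller that uses the position actuator alone then brings the beam exactly to rest, by time $T$, at a global maximizer of the map over a given compact interval. No differentiability, concavity or bound on the initial state is required. For strictly unimodal maps, the interval is not needed either. Suppose next that plateaus are allowed, provided that some unknown interval is free of them. The task is then solvable for all such maps and all initial vibrations if and only if $T>4/\pi$, which is half the fundamental period of the beam. A known bound on the initial vibration removes this threshold. Earlier ES results for this beam give local convergence to a neighborhood of the optimum. Robustness to noise and model error is not addressed.
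\end{abstract}

\section{Introduction}

The Euler-Bernoulli (EB) partial differential equation (PDE) is the basic model of slender flexible structures such as robot arms, risers and wings. Its boundary control is well understood when the target configuration is given. For a beam with one sliding end, backstepping assigns an arbitrary decay rate \cite{Smyshlyaev2009}. Beams can also be observed and steered in arbitrarily short time \cite{Komornik2005}, at a cost that grows rapidly as the time shrinks \cite{Miller2004}.

Extremum seeking (ES) treats the case in which the target is the maximizer of an unknown map whose value is measured online \cite{Krstic2000}. There are designs with fixed-time convergence \cite{Poveda2021}, and sampled-data designs that approach a global extremum of a stable plant in the presence of local ones \cite{Khong2013}.

ES with compensation of PDE actuators began with delays \cite{Oliveira2017} and now covers several classes of equations \cite{Oliveira2022}. For delay and diffusion actuators, unbiased exponential convergence is obtained in \cite{Yilmaz2024u} and prescribed-time convergence in \cite{Yilmaz2024p}. The EB beam was first considered by Biazetto, de Andrade, Oliveira and Krstic \cite{Biazetto2025}. For a locally quadratic map and a sinusoidal probe of amplitude $a$ and large frequency $\omega$, their Theorem~1 states local exponential convergence with the ultimate errors
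\begin{equation}
\begin{aligned}
|\Theta-\Theta^*|&=\mathcal{O}(|a|+1/\omega),\\
|\theta_1-\Theta^*|&=\mathcal{O}(|a|e^{\sqrt{\omega}}+1/\omega),\\
|y-y^*|&=\mathcal{O}(a^2+1/\omega^2)
\end{aligned}\label{eq:old}
\end{equation}
in the map input, the position actuator and the map output. The same authors later revised the design and proved the local ultimate bound $|a|+\mathcal{O}(\omega^{-1/2})$ on the map input error, for states in $H^4\times H^2$ \cite{Biazetto2026}. These two papers are the closest to the present one. Both use two actuators and measure the distributed state of the beam.

In this paper, the three errors in \eqref{eq:old} are made exactly zero from a prescribed time $T$ onward, with one actuator and with the map output as the only measurement. Theorem~\ref{thm:any} does this for every $T>0$, every initial vibration in $H^4\times H^2$, and every continuous map without plateaus. The map may have infinitely many local maxima, and the point reached is a global maximizer over a given compact interval. Theorem~\ref{thm:sharp} shows that admitting plateaus changes the answer. For continuous maps with at least one plateau-free interval, and with no bound on the initial vibration, the task is solvable exactly when $T>4/\pi$. This threshold appears although the beam has infinite propagation speed. Both theorems assume an exact model and exact processing of noise-free data. The controller stops acting at time $T$, so it does not replace the stabilizing feedback of \cite{Biazetto2025,Biazetto2026} when disturbances are present.

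The main difficulty is that an unknown infinite-dimensional vibration is seen only through an unknown non-invertible map. We separate the two by comparing a slow and a fast sweep, and we check the resulting estimate by trying to hold the beam still. Several ingredients have precedents. Comparing outputs to eliminate an unknown monotone nonlinearity is used in Wiener system identification \cite{Pelckmans2011}, and our lower bound exploits a reparametrization ambiguity known in that field \cite{Vaerenbergh2013}. Switching until a hypothesis survives the data is the principle of universal and unfalsified control \cite{Martensson1985,Safonov1997}. Lemmas~\ref{lem:obs} and~\ref{lem:steer} are versions of classical facts \cite{Komornik2005}. We prove them in the form needed here, using the square structure of the frequencies, which also underlies the Talbot effect \cite{Berry1996}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} constructs the probing signals, the estimator and the control laws. Section~\ref{sec:analysis} proves the two theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists what remains open.

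\section{Problem Formulation}\label{sec:problem}

\subsection{Euler-Bernoulli Beam Mathematical Model}

The plant is that of \cite{Biazetto2025,Biazetto2026}:
\begin{align}
&u_{tt}(t,x)+u_{xxxx}(t,x)=0,\qquad 0<x<1,\label{eq:pde}\\
&u_x(t,0)=u_{xxx}(t,0)=0,\\
&u(t,1)=\theta_1(t),\qquad u_{xx}(t,1)=\theta_2(t).\label{eq:bc}
\end{align}
Solutions are strong solutions, of class $C(H^4)\cap C^1(H^2)\cap C^2(L^2)$. By the energy identity, they are determined by the initial state and the inputs. Let
\begin{multline*}
\D=\{(w,v)\in H^4(0,1)\times H^2(0,1):\ v'(0)=v(1)=0,\\
w'(0)=w'''(0)=w(1)=w''(1)=0\}.
\end{multline*}
The orthonormal modes and their frequencies are, for $n\ge0$,
\begin{equation*}
\phi_n(x)=\sqrt2\cos(\mu_nx),\quad \mu_n=(n+\tfrac12)\pi,\quad \omega_n=\mu_n^2 .
\end{equation*}
We describe $Z=(w,v)\in\D$ by the coordinates $z_n=\langle v,\phi_n\rangle+i\omega_n\langle w,\phi_n\rangle$. The norm given by
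\begin{equation*}
\|Z\|^2=\|w''''\|_{L^2}^2+\|v''\|_{L^2}^2=\sum_{n}\omega_n^2|z_n|^2
\end{equation*}
is equivalent on $\D$ to that of $H^4\times H^2$.

Our controllers use $\theta_2\equiv0$ and $\theta_1\in C^2$. The state is then $\xi=(\theta_1,\dot\theta_1,Z)\in\R^2\times\D$, where $Z=(u-\theta_1,u_t-\dot\theta_1)$ is called the \emph{vibration}. Equations \eqref{eq:pde}-\eqref{eq:bc} become
\begin{equation}
\dot z_n=i\omega_nz_n-b_n\ddot\theta_1,\qquad b_n=\langle1,\phi_n\rangle=\frac{\sqrt2(-1)^n}{\mu_n}.\label{eq:modal}
\end{equation}
A solution of \eqref{eq:modal} that is continuous in $\D$ gives a strong solution. We write $S(t)$ for the group of isometries $z_n\mapsto e^{i\omega_nt}z_n$.

\subsection{Control Problem}

The measured signal is
\begin{equation}
y(t)=Q(\Theta(t)),\qquad \Theta(t)=u(t,0),
\end{equation}
where $Q:\R\to\R$ is continuous and unknown. Throughout, intervals have positive length. A \emph{plateau} is an interval on which $Q$ is constant. We consider three classes $\Qc_{\rm u}\subset\Qc_0\subset\Qc_1$ of continuous maps.
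\begin{itemize}
\item $\Qc_{\rm u}$ consists of the strictly unimodal maps, which increase strictly up to some point and decrease strictly after it.
\item $\Qc_0$ consists of the maps with no plateau.
\item $\Qc_1$ consists of the maps for which some interval contains no plateau. This interval is not known to the controller.
\end{itemize}
The class $\Qc_1$ contains every nonconstant $C^1$ map. It also contains every continuous map that is locally quadratic in the sense of \cite{Biazetto2025,Biazetto2026}, that is, equal to $y^*+\frac H2(\Theta-\Theta^*)^2$ near $\Theta^*$ with $H<0$.

\begin{assum}\label{as:info}
The actuators start from $\theta_1(0)=\dot\theta_1(0)=\theta_2(0)=0$, and the initial vibration $Z_0\in\D$ is unknown. A controller is a deterministic rule that determines the inputs on $[0,t]$ from the exact record of $y$ on $[0,t]$. It may use the model \eqref{eq:pde}-\eqref{eq:bc}, and no limit is placed on its inputs or its computations.
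\end{assum}

Known nonzero values of $\theta_1(0)$, $\dot\theta_1(0)$, $\theta_2(0)$ can first be brought to zero by smooth inputs in an arbitrarily short time. The resulting vibration lies in $\D$, because $u-\theta_1-\theta_2(x^2-1)/2$ satisfies homogeneous boundary conditions and its forcing is smooth in time.

Let $J$ be a given operating interval. A controller \emph{solves the ES problem on $J$ in time $T$} for a family of pairs $(Q,Z_0)$ if, for each pair, the closed loop has a unique strong solution on every $[0,t]$, and there is a maximizer $\Theta^*$ of $Q$ over $J$ such that
\begin{equation}
u(t,x)=\Theta^*\qquad\text{for all } t\ge T,\ x\in[0,1].\label{eq:goal}
\end{equation}
In particular, $\Theta=\theta_1=\Theta^*$ and $y=y^*:=\max_JQ$ from time $T$ onward. The transient may leave $J$.

A controller that stops has seen only a bounded part of the graph of $Q$, so it cannot exclude a higher peak elsewhere. For this reason $J$ is compact for $\Qc_0$ and $\Qc_1$. For $\Qc_{\rm u}$ we take $J=\R$.

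\section{Extremum Seeking Boundary Control Design}\label{sec:design}

\subsection{Free Motion of the Sliding End}

With zero inputs, the vibration $Z$ moves the sliding end according to
\begin{equation}
f_Z(t)=\sqrt2\sum_n\omega_n^{-1}\operatorname{Im}(z_ne^{i\omega_nt}),\qquad t\in\R.\label{eq:free}
\end{equation}
Since $\sum_n\omega_n^{-2}=1/6$ and $\omega_n>1$, the Cauchy-Schwarz inequality gives $f_Z\in C^1(\R)$ and
\begin{equation}
|f_Z(t)|\le\|Z\|,\qquad |\dot f_Z(t)|\le\|Z\|.\label{eq:fbound}
\end{equation}
Set $P=4/\pi$, so that $\omega_n=(2n+1)^2\pi/P$. Odd squares are congruent to $1$ modulo $8$. Hence $e^{i\omega_nP/4}=e^{i\pi/4}$ for all $n$, and
\begin{align}
f_Z(t+P)&=-f_Z(t),\label{eq:anti}\\
f_Z(t)+f_Z(t+P/2)&=\sqrt2\,f_Z(t+P/4).\label{eq:quarter}
\end{align}

The first lemma provides further relations of this kind, which express every sample through samples from a short time interval. For an integer $N\ge1$, let $h=P/N$, let $\Lambda_N=\{e^{\pm i\omega_nh}:n\ge0\}$, and let $r_N$ be the number of elements of $\Lambda_N$. These elements are $2N$-th roots of unity.

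\begin{lem}\label{lem:rec}
Every integer $N_0\ge1$ has multiples $N$ for which $r_N/N$ is arbitrarily small. For every $N$ there are real numbers $c_{jl}$ such that
\begin{equation}
\lambda^j=\sum_{l=0}^{r_N-1}c_{jl}\lambda^l,\qquad \lambda\in\Lambda_N,\quad 0\le j<2N.\label{eq:rec}
\end{equation}
Consequently, for all $Z\in\D$ and $t\in\R$,
\begin{equation}
f_Z(t+jh)=\sum_{l=0}^{r_N-1}c_{jl}f_Z(t+lh).\label{eq:frec}
\end{equation}
\end{lem}

\begin{proof}
Take $N=N_0p_1\cdots p_m$, with distinct odd primes that do not divide $N_0$. There are $(p+1)/2\le2p/3$ squares modulo an odd prime $p$. By the Chinese remainder theorem, there are at most $2N(2/3)^m$ squares modulo $2N$. Thus $r_N\le4N(2/3)^m$.

The polynomial $\prod_{\lambda\in\Lambda_N}(\zeta-\lambda)$ has real coefficients. Let $\sum_lc_{jl}\zeta^l$ be the remainder of $\zeta^j$ on division by it. This gives \eqref{eq:rec}, and \eqref{eq:frec} follows from \eqref{eq:free}.
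\end{proof}

\begin{lem}\label{lem:obs}
For every $\tau>0$ there is $C_o(\tau)\ge1$ such that, for all $Z\in\D$ and all intervals $I$ of length at least $\tau$,
\begin{equation}
2P\sum_n|z_n|^2=\int_0^{2P}|\dot f_Z|^2dt\le C_o(\tau)\int_I|\dot f_Z|^2dt.\label{eq:obs}
\end{equation}
In particular, if $f_Z$ is constant on an interval, then $Z=0$.
\end{lem}

\begin{proof}
The equality is Parseval's identity. Choose $N$ with $r_Nh\le\tau$, and let $t_0$ be the left endpoint of $I$. Differentiate \eqref{eq:frec}, square, integrate over $[t_0,t_0+h]$, and sum over $0\le j<2N$. The Cauchy-Schwarz inequality gives \eqref{eq:obs} with $C_o=\sum_{j,l}c_{jl}^2$, which is at least $c_{00}^2=1$.
\end{proof}

\subsection{Trajectory Generation}

The position actuator alone can connect any two states in any time. We solve a moment problem over one full period, and then use \eqref{eq:rec} to fold the solution into a short interval. The use of weighted delayed copies is in the spirit of input shaping \cite{Singer1990}.

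\begin{lem}\label{lem:steer}
Let $\tau>0$ and $\xi_0,\xi_1\in\R^2\times\D$. There is an input $\theta_1\in C^2[0,\tau]$, affine near both endpoints and depending linearly on $(\xi_0,\xi_1)$, which with $\theta_2\equiv0$ produces a strong solution from $\xi(0)=\xi_0$ to $\xi(\tau)=\xi_1$. Moreover,
\begin{equation}
\max_{0\le t\le\tau}\|\xi(t)\|\le C_s(\tau)\,(\|\xi_0\|+\|\xi_1\|).\label{eq:cost}
\end{equation}
\end{lem}

\begin{proof}
Constants $C$ depend only on $\tau$. Suppose first that $\xi_0=0$ and $\xi_1=(0,0,\bar Z)$, where $\bar Z$ has coordinates $\bar z_n$. For $\theta_1$ with compact support in $(0,\tau)$, two integrations by parts in \eqref{eq:modal} reduce the terminal condition to
\begin{equation}
\int_0^\tau e^{-i\omega_ns}\theta_1(s)\,ds=m_n:=\frac{\bar z_ne^{-i\omega_n\tau}}{b_n\omega_n^2}.\label{eq:moment}
\end{equation}
Put $e_n=\omega_n^2|m_n|=\mu_n|\bar z_n|/\sqrt2$. Both $\|(\mu_ne_n)\|_{\ell^2}$ and $\|(e_n)\|_{\ell^1}$ are at most $\|\bar Z\|$. Hence
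\begin{equation*}
F(s)=\frac1P\operatorname{Re}\sum_nm_ne^{i\omega_ns}
\end{equation*}
is of class $C^2$, has period $2P$, and satisfies $\int_0^{2P}e^{-i\omega_ns}F(s)ds=m_n$.

Choose $N$ with $(r_N+1)h<\tau$, and a real $\chi\in C_c^\infty(0,2h)$ with $\sum_{j\in\mathbb Z}\chi(s-jh)=1$. Define
\begin{equation}
\theta_1(s)=\sum_{j=0}^{2N-1}\sum_{l=0}^{r_N-1}c_{jl}\,\chi(s-lh)\,F(s+(j-l)h).\label{eq:input}
\end{equation}
This function has compact support in $(0,\tau)$. By \eqref{eq:rec} with $\lambda=e^{-i\omega_nh}$, and then by periodicity, the left side of \eqref{eq:moment} equals
\begin{equation*}
\sum_{j=0}^{2N-1}\int_\R\chi(s)F(s+jh)e^{-i\omega_n(s+jh)}ds=m_n.
\end{equation*}

We next check the regularity of the trajectory. From \eqref{eq:input}, $\ddot\theta_1(s)=\operatorname{Re}\sum_k\psi_k(s)e^{i\omega_ks}$ with $\|\psi_k\|_{C^1}\le Ce_k$. For $k\ne n$,
\begin{equation*}
\omega_n+\omega_k\ge|\omega_n-\omega_k|\ge\pi\mu_n|n-k|.
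\end{equation*}
Integrate the nonresonant terms by parts in the solution formula for \eqref{eq:modal}. Since $\omega_n|b_n|=\sqrt2\mu_n$, we obtain
\begin{equation*}
\max_{0\le t\le\tau}\omega_n|z_n(t)|\le C\Big(\mu_ne_n+\sum_{k\ne n}\frac{e_k}{|n-k|}\Big).
\end{equation*}
By Young's inequality for $\ell^1*\ell^2$, the right side has $\ell^2$ norm at most $C\|\bar Z\|$. This proves \eqref{eq:cost}, and dominated convergence gives continuity in $\D$.

For general $\xi_0,\xi_1$, use a fixed smooth cutoff to join the two affine functions that have the required initial and final values of $(\theta_1,\dot\theta_1)$. For this input, one integration by parts gives
\begin{equation*}
\omega_n|z_n(t)|\le\omega_n|z_n(0)|+C|b_n|(\|\xi_0\|+\|\xi_1\|).
\end{equation*}
As $(b_n)\in\ell^2$, the trajectory is continuous in $\D$ and obeys a bound of the form \eqref{eq:cost}. Adding an input \eqref{eq:input} corrects its final vibration.
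\end{proof}

We call the motion of Lemma~\ref{lem:steer} a \emph{transfer}. Transfers and affine inputs join into inputs of class $C^2$.

Let $\xi^F$ be the \emph{forced state}, namely the response to the applied input from the zero initial state, and let $g$ be its displacement at $x=0$. The controller knows $\xi^F$ and can transfer it at will. By linearity, with $f:=f_{Z_0}$,
\begin{equation}
\xi(t)=\xi^F(t)+(0,0,S(t)Z_0),\qquad \Theta=g+f.\label{eq:split}
\end{equation}
If the vibration in $\xi^F$ is zero and $\theta_1$ is affine, then the forced motion is a rigid translation and $g=\theta_1$.

\subsection{Probing Signals}

Fix an amplitude $a>0$. An \emph{experiment of order} $k\ge1$ occupies a time window of length $\ell\le2^{-k}$ and has a parameter $G\ge0$, to be chosen later. Set
\begin{equation}
B=ka,\quad V_1=\frac{64B}{\ell},\quad V_2=4V_1\,C_o\Big(\frac{\ell}{96k^2}\Big).\label{eq:speeds}
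\end{equation}
The experiment starts and ends with $\xi^F=0$. It has eight steps, each of duration $\ell/8$. The first five are as follows.
\begin{enumerate}
\item Transfer $\xi^F$ to $(-4B,V_1,0)$.
\item Move $\theta_1$ from $-4B$ to $4B$ at speed $V_1$.
\item Transfer $\xi^F$ to $(-4B,V_2,0)$, and then move $\theta_1$ to $4B$ at speed $V_2$. This ramp lasts at most $\ell/32$.
\item Transfer $\xi^F$ to $(G,0,0)$.
\item Transfer $\xi^F$ to $(-G,0,0)$. Call the arrival time $t_*$.
\end{enumerate}

For $\nu=1,2$, let $t_\nu(\sigma)$ be the time at which the ramp of speed $V_\nu$ has $\theta_1=\sigma$. We extend $t_\nu$ to an affine function on $\R$. The controller stores the two records
\begin{equation}
Y_\nu(\sigma)=y(t_\nu(\sigma)),\qquad |\sigma|\le4B.
\end{equation}

\subsection{Estimation of the Initial Vibration}

For $\hat Z\in\D$ with $\|\hat Z\|\le B$, define
\begin{equation}
\hat\Phi_\nu(\sigma)=\sigma+f_{\hat Z}(t_\nu(\sigma)),\qquad\sigma\in\R.
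\end{equation}
For $|\sigma|\le4B$, this is the position of the sliding end that $\hat Z$ predicts on ramp $\nu$. By \eqref{eq:fbound} and $V_\nu\ge2B$, the function $\hat\Phi_\nu$ is an increasing diffeomorphism of $\R$, with
\begin{equation}
|\hat\Phi_\nu(\sigma)-\sigma|\le B,\qquad \tfrac12\le\hat\Phi_\nu'(\sigma)\le\tfrac32.\label{eq:Phi}
\end{equation}
We call $\hat Z$ \emph{consistent} if $\|\hat Z\|\le B$ and, for all $\sigma,\sigma'\in[-4B,4B]$,
\begin{equation}
\hat\Phi_1(\sigma)=\hat\Phi_2(\sigma')\ \Longrightarrow\ Y_1(\sigma)=Y_2(\sigma').\label{eq:consistent}
\end{equation}
This condition involves only the records and the beam model. We write $\Phi_\nu$ for the functions associated with $Z_0$. By \eqref{eq:split}, $Y_\nu=Q\circ\Phi_\nu$ on $[-4B,4B]$. Thus $Z_0$ is consistent whenever $\|Z_0\|\le B$.

\begin{lem}\label{lem:ident}
Let $Q\in\Qc_1$ and $Z_0\in\D$. There is $k_0$, depending only on $Q$, $Z_0$ and $a$, such that in every experiment of order $k\ge k_0$ the record $Y_1$ is nonconstant and $Z_0$ is the only consistent vibration. If $Q\in\Qc_{\rm u}$ has maximizer $\Theta^*$, then any $k_0\ge1$ with $k_0a\ge\max\{\|Z_0\|,|\Theta^*|\}$ has this property.
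\end{lem}

\begin{proof}
Let $I=[\alpha,\beta]$ contain no plateau, and let $I'=[\alpha',\beta']$ be its middle third. Let $\eta>0$ be the smaller of the oscillations (maximum minus minimum) of $Q$ on $[\alpha,\alpha']$ and on $[\beta',\beta]$. Choose $0<\delta<|I'|$ so that $Q$ has oscillation less than $\eta$ on every subinterval of $I$ of length at most $\delta$. Take $k_0$ such that, for all $k\ge k_0$,
\begin{equation}
\begin{gathered}
\|Z_0\|\le ka,\qquad I\subset[-ka,ka],\\
2ka\,2^{-k}\le\delta,\qquad a/k\le|I'|.
\end{gathered}\label{eq:k0}
\end{equation}
By \eqref{eq:Phi}, $\Phi_1([-4B,4B])\supset[-B,B]$, so $Y_1$ is nonconstant. Let $\hat Z$ be consistent, and put $d=f_{Z_0-\hat Z}$.

\emph{Step 1: the estimate defines a symmetry of $Q$.} Consider the increasing homeomorphism
\begin{equation*}
\rho=\Phi_2\circ\hat\Phi_2^{-1}\circ\hat\Phi_1\circ\Phi_1^{-1}.
\end{equation*}
For $|\vartheta|\le B$, let $\sigma=\Phi_1^{-1}(\vartheta)$ and $\sigma'=\hat\Phi_2^{-1}(\hat\Phi_1(\sigma))$. By \eqref{eq:Phi}, $|\sigma|\le2B$ and $|\sigma'|\le4B$. Condition \eqref{eq:consistent} and the definitions then give
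\begin{align}
Q(\rho(\vartheta))&=Q(\vartheta),\label{eq:sym}\\
\rho(\vartheta)-\vartheta&=d(t_2(\sigma'))-d(t_1(\sigma)).\label{eq:shift}
\end{align}
Both times in \eqref{eq:shift} lie in the window, and $|\dot d|\le2B$. Hence $|\rho(\vartheta)-\vartheta|\le2B\ell\le\delta$ on $[-B,B]$.

\emph{Step 2: $\rho$ is the identity on $I'$.} Suppose that $\rho(\vartheta_0)>\vartheta_0$ for some $\vartheta_0\in I'$. The iterates $\vartheta_{j+1}=\rho(\vartheta_j)$ increase, and $\rho$ maps $I_j=[\vartheta_j,\vartheta_{j+1}]$ onto $I_{j+1}$. We have $I_0\subset I$ and $|I_0|\le\delta$. By \eqref{eq:sym}, $Q(I_{j+1})=Q(I_j)$ whenever $I_j\subset I$.

If all iterates stay in $I$, then $|I_j|\to0$. By uniform continuity $Q(I_0)$ is a single point, so $I_0$ is a plateau, which is excluded. Otherwise, let $m$ be the first index with $\vartheta_m>\beta$. The intervals $I_0,\dots,I_{m-1}$ have the same image under $Q$ and cover $[\beta',\beta]$. Then $Q$ has oscillation at least $\eta$ on $I_0$, contrary to the choice of $\delta$. The case $\rho(\vartheta_0)<\vartheta_0$ is symmetric, with $[\alpha,\alpha']$ in place of $[\beta',\beta]$.

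\emph{Step 3: comparison of the two speeds.} Let $\tau_\nu=t_\nu\circ\Phi_\nu^{-1}$. This is the time at which the sliding end passes a given position on ramp $\nu$, and
\begin{equation}
\tfrac12V_\nu\le1/\tau_\nu'\le\tfrac32V_\nu.\label{eq:tau}
\end{equation}
By Step 2 and \eqref{eq:shift}, the functions $d\circ\tau_1$ and $d\circ\tau_2$ coincide on $I'$. Call this function $D$. A change of variables gives
\begin{equation*}
\int_{\tau_\nu(I')}|\dot d|^2dt=\int_{I'}\frac{|D'(\vartheta)|^2}{\tau_\nu'(\vartheta)}\,d\vartheta,\qquad\nu=1,2.
\end{equation*}
By \eqref{eq:speeds}, \eqref{eq:k0} and \eqref{eq:tau}, the interval $\tau_1(I')$ has length at least $2a/(3kV_1)=\ell/(96k^2)$. The interval $\tau_2(I')$ has length at most $\ell<2P$. Lemma~\ref{lem:obs} and \eqref{eq:tau} therefore yield
\begin{align*}
\int_0^{2P}|\dot d|^2dt&\le\frac{V_2}{4V_1}\int_{\tau_1(I')}|\dot d|^2dt\\
&\le\frac34\int_{\tau_2(I')}|\dot d|^2dt\le\frac34\int_0^{2P}|\dot d|^2dt.
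\end{align*}
Thus $\dot d=0$, and $\hat Z=Z_0$.

Finally, let $Q\in\Qc_{\rm u}$ and $B\ge\max\{\|Z_0\|,|\Theta^*|\}$. Then $Y_1$ is nonconstant, and \eqref{eq:sym}-\eqref{eq:shift} hold as before. By \eqref{eq:sym}, $\rho(\Theta^*)=\Theta^*$. Hence $\rho$ preserves each side of $\Theta^*$, and $Q$ is injective on each side. It follows that $\rho$ is the identity on $[-B,B]$, and Step 3 applies with $I'=[-B,B]$.
\end{proof}

\subsection{Validation of the Estimate}

The controller does not know $k_0$, so it needs a test. Call a number $\bar y$ \emph{fresh} if there is no subinterval of $[0,t_*]$ on which $y\equiv\bar y$. Every interval contains a rational time, so all but countably many numbers are fresh.

If $Y_1$ is constant, or if there is not exactly one consistent vibration, the experiment \emph{fails}. Its last three steps are then replaced by one transfer to $\xi^F=0$. Otherwise, let $\hat Z$ be the consistent vibration. The range of $Y_1$ is an interval, so we can select, by any fixed rule, a point $\bar\sigma\in[-4B,4B]$ for which $\bar y=Y_1(\bar\sigma)$ is fresh. Set $c=\hat\Phi_1(\bar\sigma)$ and continue as follows.
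\begin{enumerate}
\setcounter{enumi}{5}
\item Transfer $\xi^F$ to $(c,0,-S(t)\hat Z)$, where $t$ is the arrival time.
\item Hold $\theta_1\equiv c$. Call this closed time interval $\Hc$.
\item Transfer $\xi^F$ to $0$.
\end{enumerate}
The experiment \emph{passes} if $y\equiv\bar y$ on $\Hc$, and fails otherwise. Since $|c|\le5B$, we have
\begin{equation}
g=c-f_{\hat Z},\quad |g|\le6B,\quad \Theta=c+f_{Z_0-\hat Z}\quad\text{on }\Hc.\label{eq:hold}
\end{equation}

\begin{lem}\label{lem:test}
Let $Q\in\Qc_1$ and $Z_0\in\D$.
\begin{itemize}
\item[(a)] Every experiment of order $k\ge k_0$ passes.
\item[(b)] If an experiment passes with $\hat Z\ne Z_0$, then $\Theta(\Hc)$ is a plateau of $Q$, and it does not meet the interior of $\Theta([0,t_*])$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:ident}, the hold is performed with $\hat Z=Z_0$. On $\Hc$ we then have $\Theta=\Phi_1(\bar\sigma)$, so $y=Y_1(\bar\sigma)$.

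(b) By \eqref{eq:hold} and Lemma~\ref{lem:obs}, $\Theta(\Hc)$ has positive length, and $Q\equiv\bar y$ on it. Suppose that it meets the interior of $\Theta([0,t_*])$. Then there is $s\in[0,t_*]$ such that $\Theta(s)$ is interior to $\Theta(\Hc)$. By continuity, $y\equiv\bar y$ on a neighborhood of $s$ in $[0,t_*]$. This contradicts the freshness of $\bar y$.
\end{proof}

\subsection{Control Laws}

The controllers are assembled from two routines.

\subsubsection{Search on a compact time interval $\Wc$}
Starting from the left endpoint of $\Wc$, run experiments of orders $k=1,2,\dots$ on consecutive windows of lengths $2^{-k}\min\{1,|\Wc|\}$. Stop after the first experiment that passes, and return its estimate $\hat Z$ and its hold interval $\Hc\subset\Wc$. Keep $\theta_1=0$ until the next routine starts. By Lemma~\ref{lem:test}(a), a search ends inside $\Wc$ after at most $k_0$ experiments.

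\subsubsection{Scan of a compact interval of positions}
This routine is used once $Z_0$ is known. By \eqref{eq:split}, the controller can then transfer the true state. In the first third of the allotted time, transfer it to the start of a rigid translation. In the second third, cross the interval at constant speed. In the last third, transfer it to $\xi=0$. During the crossing $\Theta=\theta_1$, so the record of $y$ gives $Q$ on the whole interval.

Each controller below applies finitely many pieces of input for each admissible pair $(Q,Z_0)$. Each piece is fixed at its starting time by the past record of $y$. The closed loop therefore has a unique strong solution, and $\theta_1\in C^2[0,\infty)$.

\section{Convergence Analysis}\label{sec:analysis}

We begin with the cases in which any time suffices.

\begin{thm}\label{thm:any}
Let Assumption~\ref{as:info} hold, and let $T>0$ and $a>0$. In each of the following cases, a controller with $\theta_2\equiv0$ solves the ES problem on $J$ in time $T$.
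\begin{itemize}
\item[(i)] $J$ is compact, $Q\in\Qc_0$, and $Z_0\in\D$ is arbitrary.
\item[(ii)] $J$ is compact, $Q\in\Qc_1$, and $\|Z_0\|\le B_0$ for a known number $B_0$.
\item[(iii)] $J=\R$, $Q\in\Qc_{\rm u}$, and $Z_0\in\D$ is arbitrary.
\end{itemize}
In case (iii), with $E=\max\{\|Z_0\|,|\Theta^*|\}$, we also have
\begin{equation}
\sup_{t\ge0}\|(u(t)-\Theta^*,u_t(t))\|_{H^4\times H^2}\le a\,\Gamma_T(E/a),\label{eq:transient}
\end{equation}
where $\Gamma_T$ is a finite nondecreasing function that depends only on $T$.
\end{thm}

\begin{proof}
(i) Run a search on $[0,T/2]$ with $G=0$. Since $Q$ has no plateau, Lemma~\ref{lem:test}(b) shows that it returns $Z_0$. Scan $J$ during $[T/2,3T/4]$, and let $\Theta^*$ be the smallest maximizer of $Q$ over $J$. Transfer the state to $(\Theta^*,0,0)$ during $[3T/4,T]$, and keep $\theta_1=\Theta^*$ afterwards. This gives \eqref{eq:goal}.

(ii) Use the same controller with $G=2B_0+7B$ in each experiment. By \eqref{eq:fbound} and steps 4 and 5, the set $\Theta([0,t_*])$ contains $[-B_0-7B,B_0+7B]$. By \eqref{eq:hold}, $|\Theta|\le B_0+6B$ on $\Hc$. Thus $\Theta(\Hc)$ lies in the interior of $\Theta([0,t_*])$, and Lemma~\ref{lem:test}(b) again shows that the search returns $Z_0$.

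(iii) Identify $Z_0$ as in (i). From time $T/2$, scan $[-ka,ka]$ for $k=1,2,\dots$ on consecutive windows of lengths $2^{-k}T/4$. Stop when the maximum over the scanned interval is attained at an interior point. This happens as soon as $ka>|\Theta^*|$, and the point is $\Theta^*$. Wait until $3T/4$ and finish as in (i).

To prove \eqref{eq:transient}, let $k_1=\lfloor E/a\rfloor+1$. By Lemma~\ref{lem:ident}, at most $k_1$ experiments are run, and there are at most $k_1$ scans. By \eqref{eq:speeds}, the durations of all pieces belong to a finite set that depends only on $k_1$ and $T$. The endpoints of all transfers have norm at most $C(k_1,T)a$, because the ramp speeds are proportional to $a$, while $|c|\le5B$, $\|\hat Z\|\le B$ and $E\le k_1a$. Affine inputs preserve the norm of the vibration. Estimate \eqref{eq:transient} now follows from \eqref{eq:cost} and \eqref{eq:split}.
\end{proof}

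Estimate \eqref{eq:transient} is a practical stability property. If $E\le a$, the whole transient is $\mathcal{O}(a)$ for fixed $T$, uniformly over all strictly unimodal maps.

When plateaus are allowed and no bound on $Z_0$ is known, a wrong estimate can pass the test. By Lemma~\ref{lem:test}(b), this requires the sliding end to be outside the interior of the range it has already visited. The next lemma shows that a free motion cannot stay outside that range at all points of a suitable grid longer than $P$. Its first step uses the $\ell^1$ concentration argument of Donoho and Stark \cite{Donoho1989}.

\begin{lem}\label{lem:return}
Let $0<\tau\le P$. There are integers $N,L\ge1$ and a number $\varepsilon>0$, with $h=P/N$ and $Lh\le\tau$, that have the following property. For every $Z\in\D$ and $t\in\R$, the samples $s_j=f_Z(t+jh)$ admit indices $0\le p,q<j\le N+L$ such that
\begin{equation}
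s_p+\varepsilon\|s\|_\infty\le s_j\le s_q-\varepsilon\|s\|_\infty,\label{eq:return}
\end{equation}
where $\|s\|_\infty=\max_{j\in\mathbb Z}|s_j|$.
\end{lem}

\begin{proof}
\emph{Step 1: choice of the grid.} By Lemma~\ref{lem:rec}, there is a multiple $N_0$ of $4$ with $r_{N_0}P/N_0\le\tau$. Let $c_{jl}$ be its coefficients in \eqref{eq:rec}, and let $C_0=\sum_{j,l}|c_{jl}|$. Next, choose a multiple $N=mN_0$ with
\begin{equation*}
\kappa:=\frac{C_0\,r_N}{2N}<1,
\end{equation*}
and set $L=m\,r_{N_0}$. Then $Lh\le\tau$ and $L\le N$.

Since $f_Z(t+\cdot)=f_{S(t)Z}$, the sample sequences form a real linear space $\mathcal V$ that is invariant under shifts. They have period $2N$, so $\mathcal V$ has finite dimension. The discrete Fourier expansion of $s\in\mathcal V$ has at most $r_N$ terms, each of modulus at most $(2N)^{-1}\sum_{j=0}^{2N-1}|s_j|$. Also, \eqref{eq:frec} for $N_0$ gives $s_{p+jm}=\sum_lc_{jl}s_{p+lm}$ for $0\le p<m$ and $0\le j<2N_0$. Therefore
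\begin{equation}
\|s\|_\infty\le\frac{r_N}{2N}\sum_{j=0}^{2N-1}|s_j|\le\kappa\sum_{j=0}^{L-1}|s_j|,\qquad s\in\mathcal V.\label{eq:spread}
\end{equation}

\emph{Step 2: some sample lies strictly between two earlier ones.} Let $s\in\mathcal V$ with $\|s\|_\infty=1$, and put $K=N+L$. Suppose that no term of $s_0,\dots,s_K$ lies strictly between two earlier terms. Let $p\ge0$ be the first index with $|s_p|=1$. By \eqref{eq:anti}, $p<N$. Replacing $s$ by $-s$ if necessary, we assume $s_p=1$.

We claim that $s_j<1$ for $N\le j\le K$. Otherwise $s_q=-1$ for $q=j-N$, and $q>p$. All the terms $s_q,\dots,s_K$ must then equal $\pm1$. This contradicts the relation $s_q+s_{q+N/2}=\sqrt2\,s_{q+N/4}$ given by \eqref{eq:quarter}.

For $N\le j\le K$, the term $s_j$ is thus below the earlier term $s_p$, so no earlier term is below $s_j$. In particular, $s_N\le s_0$ and $s_N\ge s_{N+1}\ge\dots\ge s_K$. By \eqref{eq:anti},
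\begin{equation*}
s_0\le s_1\le\dots\le s_L.
\end{equation*}
Let $\Delta=s_L-s_0$. Applying \eqref{eq:spread} to the sequence $(s_{j+1}-s_j)\in\mathcal V$ gives
\begin{equation*}
|s_{j+1}-s_j|\le\kappa\Delta\qquad\text{for all }j.
\end{equation*}
By \eqref{eq:anti}, $s$ is not constant, so $\Delta>0$. Since $s_N\le s_0<s_L$, there is a first index $j$ with $L<j\le N$ and $s_j<s_L$. For this index, $s_j\ge s_L-\kappa\Delta>s_0$. Hence $s_0<s_j<s_L$, a contradiction.

\emph{Step 3: uniformity.} The function
\begin{equation*}
s\mapsto\max_{0\le p,q<j\le K}\min\{s_j-s_p,\ s_q-s_j\}
\end{equation*}
is continuous and positively homogeneous. By Step 2, it is positive on the unit sphere of $\mathcal V$, which is compact. Its minimum there is the required $\varepsilon$.
\end{proof}

We can now determine exactly which times are feasible for the largest class of maps.

\begin{thm}\label{thm:sharp}
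Let Assumption~\ref{as:info} hold, let $J$ be a compact interval, and let $T>0$. A controller that solves the ES problem on $J$ in time $T$ for all $Q\in\Qc_1$ and all $Z_0\in\D$ exists if and only if
\begin{equation}
T>4/\pi.
\end{equation}
If $T>4/\pi$, it can be chosen with $\theta_2\equiv0$. If $T\le4/\pi$, then even with both actuators, no controller brings the beam to rest at any position by time $T$ for all $Z_0\in\D$ and all $C^1$ maps that have a unique maximizer on $\R$ and are locally quadratic there. The maximizers of these maps are not required to lie in $J$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Choose $0<\tau\le P$ with $P+2\tau<T$. Take $N$, $L$, $h$, $\varepsilon$ from Lemma~\ref{lem:return}, and put $K=N+L$. Then $(K+1)h\le P+2\tau<T$.

\emph{Step 1: a finite list of estimates.} Run $K+1$ searches. Search $j$ is run on $\Wc_j$ and returns $\hat Z_j$ and $\Hc_j$, where
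\begin{equation*}
\Wc_0=[0,h],\qquad \Wc_{j+1}=\Hc_j+h,\quad 0\le j<K.
\end{equation*}
By induction, $\Hc_j\subset\Wc_j\subset[jh,(j+1)h]$. Thus the searches take place in order, and each interval is known before it begins. The intervals $\Hc_j-jh$ are nested, so there is a time $\bar t$ with
\begin{equation}
\bar t+jh\in\Hc_j,\qquad 0\le j\le K.\label{eq:grid}
\end{equation}
Use $G=0$ in searches $0,\dots,K-1$. In each experiment of search $K$, use
\begin{equation}
G=\Big(3+\frac6\varepsilon\Big)\gamma,\qquad \gamma=\max\Big\{6B,\ \max_{[0,Kh]}|g|\Big\}.\label{eq:guard}
\end{equation}
These numbers are known when the experiment starts.

\emph{Step 2: the list contains $Z_0$.} Suppose that $\hat Z_j\ne Z_0$ for all $j$. Let $G$, $\gamma$ and $t_*$ refer to the passing experiment of search $K$. By \eqref{eq:hold}, \eqref{eq:grid} and \eqref{eq:guard}, the samples $s_j=f(\bar t+jh)$ satisfy
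\begin{equation}
|\Theta(\bar t+jh)-s_j|\le\gamma,\qquad0\le j\le K.\label{eq:close}
\end{equation}
Let $t_+$ and $t_-$ be the ends of steps 4 and 5 of that experiment. They lie in $[Kh,(K+1)h]$, so $t_\pm-P\in[0,Kh]$. By \eqref{eq:anti},
\begin{equation*}
\Theta(t_\pm)+\Theta(t_\pm-P)=\pm G+g(t_\pm-P).
\end{equation*}
Hence $\Theta([0,t_*])$ contains $[-(G-\gamma)/2,(G-\gamma)/2]$. Lemma~\ref{lem:test}(b) gives $|\Theta(\bar t+Kh)|\ge(G-\gamma)/2$. Therefore
\begin{equation*}
\|s\|_\infty\ge|s_K|\ge(G-3\gamma)/2=3\gamma/\varepsilon.
\end{equation*}
By Lemma~\ref{lem:return}, there are $p,q<j\le K$ with $s_p+3\gamma\le s_j\le s_q-3\gamma$. From \eqref{eq:close} and $\gamma>0$,
\begin{equation*}
\Theta(\bar t+ph)<\Theta(\bar t+jh)<\Theta(\bar t+qh).
\end{equation*}
The times $\bar t+ph$ and $\bar t+qh$ precede search $j$, while $\bar t+jh\in\Hc_j$. This contradicts Lemma~\ref{lem:test}(b) for the passing experiment of search $j$.

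\emph{Step 3: selection.} Divide $[(K+1)h,T]$ into three equal intervals. On the first, run experiments of orders $k=1,2,\dots$, with $G=0$ and with windows as in a search, ignoring whether they pass. After each one, delete from the set $\{\hat Z_0,\dots,\hat Z_K\}$ every element that has norm at most $ka$ and is not consistent. Stop when one element is left. The element $Z_0$ is never deleted. By Lemma~\ref{lem:ident}, all others have been deleted once $k\ge k_0$ and $ka\ge\max_j\|\hat Z_j\|$. Thus $Z_0$ is found after finitely many experiments. Scan $J$ on the second interval. On the third, transfer the beam to rest at the smallest maximizer over $J$, and hold it there.

\emph{Necessity.} Let $T\le P$. Suppose that some controller brings the beam to rest by time $T$ for all the pairs described in the theorem. Take such a map $Q^0$ that is constant on $[-1,1]$, and take zero initial vibration. Denote the closed-loop signals by $u^0$, $\Theta^0$, $y^0$. Both $\Theta^0$ and $y^0$ are of class $C^1$. Since $\Theta^0(0)=0$, there is $0<\delta<T/3$ such that $y^0$ is constant on $[0,3\delta]$. For $M>0$, the function
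\begin{equation*}
u(t,x)=u^0(t,x)-M\cos(\pi x/2)\cos(\omega_0(t-\delta))
\end{equation*}
is a strong solution with the same inputs and with initial vibration in $\D$. Let $\Theta(t)=u(t,0)$.

For $2\delta\le t\le T$, we have $\omega_0\delta\le\omega_0(t-\delta)\le\pi-\omega_0\delta$, because $\omega_0P=\pi$. Hence $\dot\Theta>0$ on $[2\delta,T]$ if $M$ is large. For $0\le t\le2\delta$, we have $\cos(\omega_0(t-\delta))\ge\cos(\omega_0\delta)>\cos(2\omega_0\delta)$. Increasing $M$ if necessary, we obtain $\Theta\le\Theta(3\delta)$ on $[0,3\delta]$.

Let $\Psi$ be the inverse of the restriction of $\Theta$ to $[2\delta,T]$, and define
\begin{equation*}
Q(\vartheta)=\begin{cases}y^0(0),&\vartheta\le\Theta(3\delta),\\ y^0(\Psi(\vartheta)),&\Theta(2\delta)\le\vartheta\le\Theta(T).\end{cases}
\end{equation*}
The two formulas agree on their overlap, so $Q$ is of class $C^1$. Extend it to the right of $\Theta(T)$ as a $C^1$ map with a unique global maximizer, near which it is quadratic.

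By construction, $Q(\Theta(t))=y^0(t)$ on $[0,T]$. The controller responds to this record with the same inputs as before. Thus $u$ is the closed-loop solution on $[0,T]$ for the map $Q$ and the new initial vibration. But $u_t(T,0)=\dot\Theta(T)>0$, so the beam is not at rest at time $T$. This contradiction completes the proof.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

The examples in this section are analytical; no simulations are reported.

The recurrences of Lemma~\ref{lem:rec} have low order for moderate transfer times. For $N=60$, the odd squares modulo $120$ are $1,9,25,49,81,105$. Hence $r_{60}=12$, and \eqref{eq:input} provides transfers in any time greater than $13P/60\approx0.276$.

The map $Q(\Theta)=2.4-\frac12(\Theta-1.5)^2$ used in \cite{Biazetto2025} belongs to $\Qc_{\rm u}$. Theorem~\ref{thm:any}(iii) gives $u\equiv1.5$ and $y\equiv2.4$ from any prescribed time onward, for every initial vibration in $\D$. For such a map the estimator is linear once $k\ge k_0$. Pair the points $\sigma$ and $\sigma'$ of the two records that have equal outputs and lie on the same side of the peak. Then $Z_0$ is the unique solution of the equations
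\begin{equation*}
f_{Z}(t_1(\sigma))-f_{Z}(t_2(\sigma'))=\sigma'-\sigma,
\end{equation*}
by Step 3 in the proof of Lemma~\ref{lem:ident}.

The map $\cos(5\Theta)-(\Theta-1)^2$ has several local maxima and belongs to $\Qc_0$. So does every continuous nowhere differentiable map. Theorem~\ref{thm:any}(i) finds their global maxima over $J$ in any time. The clipped map $\max\{0,\,2.4-\frac12(\Theta-1.5)^2\}$, which models a sensor of limited range, belongs to $\Qc_1$ but not to $\Qc_0$. It is covered by Theorem~\ref{thm:any}(ii) and by the controller of Theorem~\ref{thm:sharp}.

\section{Conclusions}\label{sec:conclusions}

With an exact model and a noise-free map output, one boundary actuator can bring the EB beam exactly to rest at the global maximizer of an unknown continuous map over a compact interval, from any initial vibration in $\D$. Any positive time suffices for maps without plateaus. For the class of maps that have at least one plateau-free interval, the feasible times are exactly those greater than $4/\pi$, unless a bound on the initial vibration is known.

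Several questions remain open. The consistency and hold tests are exact equalities between continuous-time records, and the inputs can be very large. Error bounds under noise, model error or input constraints would require further work. The comparison of the two sweeps uses a bounded velocity at the sliding end, so it does not cover initial states that only have finite energy. Finally, Lemma~\ref{lem:return} rests on the arithmetic of the frequencies of the uniform beam. The threshold for nonuniform beams and for other boundary conditions is not determined here.

\end{document}
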